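# On Hierarchical Bayesian PCA: Global Solution of Column-Wise Variational Bayes for Arbitrary Hyperpriors

Claude

*Autonomous unpublished manuscript*

## Abstract

For fully observed data and Gaussian priors, the global solution of variational Bayesian PCA (VB-PCA) is known to be a thresholded singular value decomposition (SVD). Bayesian PCA, however, is usually formulated with hyperpriors on the variances of the loading vectors. Once these variances are integrated out, neither the prior nor the variational posterior is Gaussian, and the known solution does not apply. In this paper, we solve the column-wise independent approximation (simple-VB-PCA) globally for *arbitrary* independent hyperpriors, with the noise variance given. For every data matrix, every global minimizer is a thresholded SVD, and the threshold is determined by a two-variable problem that does not involve the data. Student-t, horseshoe and spike-and-slab priors on the loading vectors are covered. For an $L\times M$ data matrix with $(L-2)(M-2)\ge8$, the latent factors may have hyperpriors as well, subject to a moment condition if there is an atom at zero. We also bound the distance from the empirical Bayes threshold in the case of Gaussian latent variables. Finally, we show two limits of the result: it fails for some rotation-invariant priors that are not Gaussian scale mixtures, and, in contrast to the Gaussian case, matrix-wise independence can give a strictly smaller free energy than column-wise independence.

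## 1. Introduction

Probabilistic PCA (PPCA) treats principal component analysis as inference in a linear latent variable model (Tipping & Bishop, 1999). Bishop (1999) placed a hyperprior on the variance of each loading vector and applied the variational Bayesian (VB) approximation. The resulting method prunes unnecessary components, a property called *automatic dimensionality selection* (ADS).

Although the free energy is non-convex, Nakajima et al. (2011a), building on Nakajima et al. (2010), gave the global solutions of partially Bayesian PCA (PB-PCA) and of VB-PCA with column-wise independence (simple-VB-PCA). Both keep the singular vectors of the data whose singular values exceed a threshold. Two improvements followed:

(A) The same solution is optimal under the weaker, matrix-wise independence constraint (Nakajima et al., 2011b; 2013).

(B) The empirical Bayes threshold has a simple form, which leads to a condition for perfect dimensionality recovery (Nakajima et al., 2015).

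These results require Gaussian priors whose variances are fixed or point-estimated, and later applications use them in that form (Lock, 2024). For non-Gaussian priors there are approximate solutions (Kawasumi & Takeda, 2018) and iterative algorithms without a global guarantee (Wang & Stephens, 2021). Both of these works concern entry-wise priors. We are not aware of a global solution for the case where a non-degenerate hyperprior is integrated out exactly.

Our aim is to remove the Gaussian assumption. For fully observed data, a given noise variance, and hyperpriors that are independent across columns, we prove the following positive facts:

- For **every** choice of hyperpriors on the loading variances, all global minimizers of simple-VB-PCA are thresholded SVDs (Theorem 2), and the threshold has an explicit variational formula (Corollary 1). The trial posteriors are not restricted to a parametric family. The setting of Nakajima et al. (2011a) is the case of point-mass hyperpriors.
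- The thresholding structure persists with hyperpriors on both factors if $(L-2)(M-2)\ge8$ and each atom at zero is paired with a hyperprior of finite mean (Theorem 2).
- With Gaussian latent variables and a fixed hyperprior whose density is polynomially bounded below for small variances, the threshold is within $O(\sqrt{\log LM})$ of the empirical Bayes threshold, which is itself at least $\sqrt L+\sqrt M$ (Theorem 3).

We also prove two negative facts:

- Statement (A) does not survive the integration of hyperparameters. Whenever $L>M\ge2$, it fails for some two-point hyperprior (Theorem 4).
- Rotation invariance of the priors is not enough. For priors common to all components, we give a necessary and sufficient condition for the SVD solution to be optimal for all data, and show that it can fail (Theorem 5).

Two ideas in the proof come from earlier work. One is to read a variational objective as penalized least squares (e.g., Oh et al., 2015; Kim et al., 2024). The other is that a concave penalty on rank-one terms is minimized by the SVD (e.g., Valtonen Örnhag et al., 2018). The main new step is Lemma 2, which supplies the required concavity for all hyperpriors at once.

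Section 2 sets up the model and recalls the Gaussian solutions. Section 3 treats PB-PCA, where the extension is elementary, and Section 4 treats simple-VB-PCA. Section 5 examines the limits of the result, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Formulation

We first define the hierarchical model and its approximations, and then state the known results that we use.

### 2.1. Hierarchical Probabilistic PCA

Let $L,M\ge2$ and $H\le\min(L,M)$. The data matrix $Y\in\mathbb R^{L\times M}$ is modeled by latent factors $A=(\boldsymbol a_1,\dots,\boldsymbol a_H)\in\mathbb R^{M\times H}$ and loading vectors $B=(\boldsymbol b_1,\dots,\boldsymbol b_H)\in\mathbb R^{L\times H}$ through

$$p(Y|A,B)\propto\exp\Big(-\frac1{2\sigma^2}\|Y-BA^\top\|_{\rm Fro}^2\Big).$$

All columns are independent a priori, with *Gaussian scale mixture* priors

$$\phi_{a_h}=\int\mathcal N_M(\boldsymbol 0,vI_M)\,\pi_{a_h}(dv),\qquad \phi_{b_h}=\int\mathcal N_L(\boldsymbol 0,vI_L)\,\pi_{b_h}(dv).\tag{1}$$

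A *hyperprior* $\pi$ is any probability distribution on $[0,\infty)$ other than the point mass $\delta_0$. Hierarchical PPCA is the case $\pi_{a_h}=\delta_1$.

An inverse-gamma $\pi_{b_h}$ gives the Student-t prior of Bishop (1999), a half-Cauchy law for $\sqrt v$ gives the group horseshoe, and an atom at zero gives a spike-and-slab prior. By Schoenberg's theorem, every sequence of rotation-invariant priors on $\mathbb R^d$, $d\ge1$, that is consistent under marginalization is a Gaussian scale mixture (Kingman, 1972).

We take $\sigma^2$ as given and set $\sigma=1$. The general case follows by dividing $Y$ and $B$ by $\sigma$.

### 2.2. Approximate Bayesian Inference

Let $r(A,B)$ be a trial distribution with finite second moments, and let $\phi$ be the joint prior. Up to a constant, the free energy is

$$F(r)=\tfrac12\big\langle\|Y-BA^\top\|^2_{\rm Fro}\big\rangle_r+{\rm KL}(r\|\phi),$$

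where $\langle\cdot\rangle$ denotes expectation. We consider three constraints:

- *PB-A-PCA* integrates out $A$ and point-estimates $B$.
- *VB-PCA* assumes $r=r_A(A)\,r_B(B)$.
- *Simple-VB-PCA* (Raiko et al., 2007) assumes

$$r=\prod_{h=1}^H r_{a_h}(\boldsymbol a_h)\,r_{b_h}(\boldsymbol b_h).\tag{2}$$

The PCA solution is $\mathcal S={\rm span}\langle B\rangle_{\widehat r}$ for a minimizer $\widehat r$. Write an SVD of the data as $Y=\sum_l\gamma_l\boldsymbol\omega_{b_l}\boldsymbol\omega_{a_l}^\top$ with $\gamma_1\ge\gamma_2\ge\cdots$. We look for solutions of the form

$$\mathcal S={\rm span}\{\boldsymbol\omega_{b_{\ell(h)}}:\ \gamma_{\ell(h)}>\underline\gamma_h\}.\tag{3}$$

Here $\underline\gamma_h$ is a threshold, and $\ell$ is a permutation of $\{1,\dots,H\}$ that matches components with singular values. If all components have the same priors, $\ell$ can be taken to be the identity.

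### 2.3. Known Solutions for Gaussian Priors

In this subsection, $\pi_{a_h}=\delta_1$ and $\pi_{b_h}=\delta_{c_h^2}$ with $c_1\ge\dots\ge c_H>0$.

**Proposition 1** *(Nakajima et al., 2011a, Theorems 1 and 3) Eq.(3), with the identity permutation, solves PB-A-PCA for $\underline\gamma_h^2=M+c_h^{-2}$. It solves simple-VB-PCA for*

$$\underline\gamma_h^2=\kappa_h+\sqrt{\kappa_h^2-LM},\qquad \kappa_h=(L+M+c_h^{-2})/2.$$

**Proposition 2** *(Nakajima et al., 2011b; 2013) The minimum of $F$ over $r=r_Ar_B$ is attained by a distribution of the form (2).*

The empirical VB (EVB) method also minimizes $F$ over the prior variances. Let $\eta$ be the unique positive root of $M\log(1+\eta/M)+L\log(1+\eta/L)=\eta$, and put

$$\underline\gamma^{\rm EVB}=\sqrt{(\eta+L)(\eta+M)/\eta},\qquad v^*=\eta/(LM).$$

**Proposition 3** *(Nakajima et al., 2011a, Theorem 4, in the form of Nakajima et al., 2015) The EVB threshold is $\underline\gamma^{\rm EVB}$. For $H=1$ and $\gamma_1\le\underline\gamma^{\rm EVB}$, the infimum of $F$ over (2) and $c_1^2$ equals $\frac12\|Y\|_{\rm Fro}^2$. For $\gamma_1=\underline\gamma^{\rm EVB}$, it is attained at $c_1^2=v^*$.*

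## 3. Behavior of PB-PCA

We begin with PB-A-PCA, where the role of concavity is easy to see. Let $\pi_{a_h}=\delta_1$, and assume that $\int v^{-L/2}\pi_{b_h}(dv)<\infty$. Without this assumption the prior has no bounded density, and point estimation degenerates at $\boldsymbol b_h=\boldsymbol0$.

After integrating out $A$, we have to minimize

$$M\log\det(I_L+BB^\top)+{\rm tr}\big(Y^\top(I_L+BB^\top)^{-1}Y\big)+\sum_hP_h(\|\boldsymbol b_h\|^2),\tag{4}$$

where $P_h(u)=-2\log\int v^{-L/2}e^{-u/(2v)}\pi_{b_h}(dv)$. It is standard that $P_h$ is increasing and concave, since Laplace transforms are log-convex (Palmer et al., 2006).

Let $u_1\ge\dots\ge u_H$ be the eigenvalues of $B^\top B$. Then $\|\boldsymbol b_h\|^2=\sum_lD_{hl}u_l$ for a doubly stochastic matrix $D$. By von Neumann's trace inequality and concavity, (4) is at least

$$\|Y\|_{\rm Fro}^2+\sum_{h,l}D_{hl}\,\psi_h(u_l;\gamma_l),\qquad \psi_h(u;\gamma)=M\log(1+u)-\frac{\gamma^2u}{1+u}+P_h(u).$$

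By Birkhoff's theorem, the sum is at least $\min_\ell\sum_h\min_{u\ge0}\psi_h(u;\gamma_{\ell(h)})$. This bound is attained by taking each $\boldsymbol b_h$ parallel to $\boldsymbol\omega_{b_{\ell(h)}}$, with the minimizing squared length. Checking when $u=0$ minimizes $\psi_h$ gives the following theorem.

**Theorem 1** *Let $\pi_{a_h}=\delta_1$ and $\int v^{-L/2}\pi_{b_h}(dv)<\infty$ for all $h$. Then PB-A-PCA has a global solution of the form (3), with the minimizing permutation above and*

$$\underline\gamma_h^2=\inf_{u>0}\frac{1+u}{u}\big(M\log(1+u)+P_h(u)-P_h(0)\big).$$

For a point mass at $c_h^2$, the infimum is approached as $u\to0$ and equals $M+c_h^{-2}$, in agreement with Proposition 1.

## 4. Behavior of Simple-VB-PCA

In simple-VB-PCA the effective penalty is the value of a non-convex problem over pairs of distributions, and its concavity is no longer evident. We study this problem first and then derive the global solution.

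### 4.1. The One-Component Problem

For a pair $(r_a,r_b)$, put

$$m_a=\|\langle\boldsymbol a\rangle\|,\quad m_b=\|\langle\boldsymbol b\rangle\|,\quad S_a=\langle\|\boldsymbol a\|^2\rangle,\quad S_b=\langle\|\boldsymbol b\|^2\rangle,\quad t=m_am_b,$$

$$G=\tfrac12S_aS_b+{\rm KL}(r_a\|\phi_a)+{\rm KL}(r_b\|\phi_b).$$

We add the subscript $h$ when needed. Under (2), independence gives

$$F=\tfrac12\|Y-U\|_{\rm Fro}^2+\sum_h\big(G_h-\tfrac12t_h^2\big),\qquad U=\sum_h\langle\boldsymbol b_h\rangle\langle\boldsymbol a_h\rangle^\top.\tag{5}$$

For $\gamma\ge0$, define the gain from fitting one singular value, and the associated threshold:

$$f(\gamma)=\sup_{r_a,r_b}(\gamma t-G),\qquad \underline\gamma=\sup\{\gamma:f(\gamma)=f(0)\}.\tag{6}$$

We call a pair of priors *admissible* if the following hold: both are invariant under orthogonal transformations, neither is concentrated at the origin, and if one has an atom at the origin then the other has a finite second moment.

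**Lemma 1** *For admissible priors, $f$ is finite, continuous, convex and non-decreasing, $f(\gamma)\le\gamma^2/2$, and $\underline\gamma<\infty$. The supremum defining $f$ is attained. Every maximizer has $S_a,S_b>0$ and satisfies*

$$r_a\propto\phi_a\,e^{\gamma m_b\boldsymbol e_a^\top\boldsymbol a-S_b\|\boldsymbol a\|^2/2},\qquad r_b\propto\phi_b\,e^{\gamma m_a\boldsymbol e_b^\top\boldsymbol b-S_a\|\boldsymbol b\|^2/2},\tag{7}$$

*where $\boldsymbol e_a,\boldsymbol e_b$ are unit vectors along the means. If $t=0$, both means vanish. If $\gamma>\underline\gamma$, then $t>0$.*

By invariance, the directions $\boldsymbol e_a,\boldsymbol e_b$ can be chosen freely. For the priors (1), we use two conditions, each of which implies admissibility:

**(I)** One of $\pi_a,\pi_b$ is a point mass, and the other is arbitrary.

**(II)** $(L-2)(M-2)\ge8$, and if one of $\pi_a,\pi_b$ has an atom at zero, the other has a finite mean.

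Hierarchical PPCA always satisfies (I).

**Lemma 2** *Under (I) or (II), $f(\gamma)-\gamma^2/2$ is strictly convex on $[\underline\gamma,\infty)$, and $\underline\gamma^2\ge\max(L,M)$.*

Since $f'(\gamma)$ is the fitted amplitude $t$ wherever it exists, the lemma says that larger singular values are shrunk by smaller amounts.

The proof has two parts. First, the fluctuations of a scale mixture dominate those of a Gaussian with a modified effective dimension, and the loss of dimension is controlled by the posterior uncertainty of the scale. Second, this uncertainty cannot be large at a maximizer, because the maximizer would then be unstable. Together, these facts keep the total effective dimension positive for every hyperprior.

### 4.2. Global Solution for Simple-VB-PCA

Consider the following *SVD construction*:

1. Choose an SVD of $Y$, and a permutation $\ell$ that maximizes $\sum_hf_h(\gamma_{\ell(h)})$.
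2. For each $h$, take a maximizer in (6) at $\gamma=\gamma_{\ell(h)}$, with $\boldsymbol e_{a_h}=\boldsymbol\omega_{a_{\ell(h)}}$ and $\boldsymbol e_{b_h}=\boldsymbol\omega_{b_{\ell(h)}}$.

By (5), the resulting distribution has free energy

$$F^{\rm SVD}=\tfrac12\|Y\|_{\rm Fro}^2-\max_\ell\sum_{h=1}^Hf_h(\gamma_{\ell(h)}).\tag{8}$$

**Lemma 3** *Let the priors of each component be admissible, and let each $f_h(\gamma)-\gamma^2/2$ be convex on $[\underline\gamma_h,\infty)$. Then $F^{\rm SVD}$ is the minimum of $F$ over (2). If the convexity is strict for all $h$, every global minimizer arises from the SVD construction.*

Combining Lemmas 1–3 gives our main result.

**Theorem 2** *Suppose that each component satisfies (I) or (II). This includes hierarchical PPCA with arbitrary hyperpriors $\pi_{b_1},\dots,\pi_{b_H}$. Then the following hold for every $Y$.*

*(a) The minimum free energy of simple-VB-PCA is (8), and the global minimizers are exactly the distributions given by the SVD construction.*

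*(b) The PCA solution is (3), with the thresholds (6). They depend on neither $Y$ nor $H$, and they are at least $\sqrt{\max(L,M)}$. At a tie $\gamma_{\ell(h)}=\underline\gamma_h$, dropping the component is optimal, and keeping it may be optimal too.*

To obtain (b) from (a), note that a maximizer at $\gamma$ satisfies $f(\gamma')\ge f(\gamma)+(\gamma'-\gamma)t$ for all $\gamma'$. Hence $t=0$ below the threshold, while $t>0$ above it by Lemma 1. At the threshold, the zero-mean maximizers for $\gamma=0$ are still maximizers.

By (7), $r_a$ lies in a two-parameter family, and the best $r_b$ is then explicit. Each value of $f_h$ is therefore a maximum over two scalars of an expression containing only one-dimensional integrals. If the hyperpriors differ between components, $\ell$ is found by solving a linear assignment problem. If they are common, the subspace is obtained from one SVD and one precomputed number.

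For PPCA this number has a compact form. Let $\pi_a=\delta_1$. Given $m_a=m$ and $S_a=s$, the divergence ${\rm KL}(r_a\|\phi_a)$ is minimized by an isotropic Gaussian, with value $\frac12\big(s-M-M\log\frac{s-m^2}M\big)$. Optimizing $r_b$ and substituting $z=\gamma^2m^2/s$, we get $2f(0)=\Psi(0)$ and, for $\gamma>0$,

$$2f(\gamma)=\sup_{0\le z<\gamma^2}\Big\{M\log\Big(1-\frac z{\gamma^2}\Big)+\Psi(z)\Big\},\tag{9}$$

where

$$\Psi(z)=\sup_{s>0}\Big\{M\log\frac sM+M-s+2\log\int(1+sv)^{-L/2}\exp\Big(\frac{z\,sv}{2(1+sv)}\Big)\pi_b(dv)\Big\}.\tag{10}$$

Solving $f(\gamma)>f(0)$ for $\gamma$ gives the threshold.

**Corollary 1** *In hierarchical PPCA with arbitrary hyperpriors, the simple-VB-PCA threshold is*

$$\underline\gamma_h^2=\inf_{z>0}\frac{z}{1-\exp\big(-(\Psi_h(z)-\Psi_h(0))/M\big)}.$$

### 4.3. Relation to Empirical VB-PCA

Nakajima et al. (2011a) observed experimentally that using hyperpriors gives results similar to point-estimating the variances. Lemma 2 yields a quantitative statement of this kind for hyperpriors that are integrated out exactly.

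**Theorem 3** *In hierarchical PPCA, for every hyperprior $\pi=\pi_{b_h}$,*

$$-\sqrt{1-2\log\pi\big([0,\tfrac1{LM}]\big)}\ \le\ \underline\gamma_h-\underline\gamma^{\rm EVB}\ \le\ \sqrt{1-2\log\pi\big([v^*,(1+\tfrac1L)v^*]\big)},$$

*where a bound is vacuous if the corresponding probability is zero.*

The equation for $\eta$ implies $\sqrt{LM}\le\eta\le3\max(L,M)$. The lower bound follows from $\log(1+x)\ge x/(1+x)$. The upper bound follows from $\eta\le2N\log(1+\eta/N)$ with $N=\max(L,M)$. Hence $(LM)^{-1/2}\le v^*\le3/2$.

Now let $\pi$ be fixed, and suppose that it dominates a density $cv^\beta$ on $(0,3]$ for some $c,\beta>0$. Then both probabilities in Theorem 3 are at least $(LM)^{-O(1)}$, and

$$\underline\gamma_h=\underline\gamma^{\rm EVB}+O\big(\sqrt{\log LM}\big).$$

Since $\underline\gamma^{\rm EVB}\ge\sqrt L+\sqrt M$, the ratio of the two thresholds tends to one as $L+M\to\infty$. This applies to the horseshoe, to gamma hyperpriors, and to their mixtures with an atom at zero. Inverse-gamma hyperpriors do not satisfy the density condition.

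## 5. Discussion

We now compare our solution with the matrix-wise approximation, and examine whether the class of priors can be enlarged.

### 5.1. Comparison with the Original VB-PCA

Bishop (1999) keeps the variances $\boldsymbol v=(v_1,\dots,v_H)$ as a separate independent factor, $r=r_Ar_Br_v$. For inverse-gamma hyperpriors, or any others without an atom at zero, the value (8) is at most the free energy of *every* distribution of this form.

To see this, fix $r_v$ in a distribution of finite free energy. Up to a constant, the free energy of $(r_A,r_B)$ is that of Gaussian priors with $c_h^{-2}=\langle1/v_h\rangle$. By Proposition 2, we may replace $r_Ar_B$ by a distribution of the form (2) without increasing it. Marginalizing $\boldsymbol v$ then cannot increase the KL divergence, and Theorem 2 applies.

### 5.2. Role of Column-Wise Independence

One might expect Proposition 2 itself to hold after the variances are integrated out. This is not so.

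**Theorem 4** *Let $L>M\ge2$, $H=2$, and $\pi_{a_1}=\pi_{a_2}=\delta_1$. There exist a rank-one matrix $Y$ and a two-point hyperprior $\pi_{b_1}=\pi_{b_2}$ such that some $r=r_Ar_B$ has strictly smaller free energy than every distribution of the form (2).*

In this example it pays to spread one signal over two columns, because doing so averages their uncertain scales. The constraint (2) therefore cannot be relaxed to matrix-wise independence in Theorem 2.

### 5.3. Priors That Are Not Scale Mixtures

The convexity assumed in Lemma 3 is also necessary.

**Theorem 5** *Let $H\ge2$, and let all components share one admissible pair of priors. Then $F^{\rm SVD}$ is the minimum of $F$ over (2) for every $Y$ if and only if $f(\gamma)-\gamma^2/2$ is convex on $[\underline\gamma,\infty)$.*

For example, let $\phi_a$ be standard Gaussian, and let $\phi_b$ be uniform on a sphere or a ball of radius $R$. Optimizing $r_a$ gives

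$$f(\gamma)\le\sup_{r_b}\frac{\gamma^2m_b^2}{2(1+S_b)}\le\frac{\gamma^2R^2}{2(1+R^2)}.$$

Thus $f(\gamma)-\gamma^2/2$ decreases at least quadratically, so it cannot be convex on a half-line. For these priors the SVD construction is suboptimal for some $Y$.

## 6. Conclusion

We have shown that the thresholding solution of simple-VB-PCA does not depend on Gaussian loadings. For fully observed data and a given noise variance, it holds for all independent hyperpriors on the loading variances, integrated out exactly. Table 1 summarizes the situation.

*Table 1.* Is the minimum free energy attained by fitting one singular component with each column?

| Method | Gaussian priors (earlier work) | Hyperpriors integrated out (this paper) |
|---|---|---|
| VB | Yes | Not always (Theorem 4) |
| simple-VB, Gaussian latent variables | Yes | Yes, for all hyperpriors (Theorem 2) |
| simple-VB, hyperpriors on both factors | – | Yes, under (II) (Theorem 2) |
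| PB-A | Yes | Yes, for bounded prior densities (Theorem 1) |

Three questions remain open: whether the dimension condition in (II) can be removed, whether the two independence constraints are equivalent for hierarchical PPCA when $M$ is sufficiently larger than $L$, and what happens when the hyperprior couples different components.

## A. Proof of Lemma 1

Write $J=\gamma t-G$. Since $t^2\le S_aS_b$,

$$J\le\gamma\sqrt{S_aS_b}-\tfrac12S_aS_b-{\rm KL}(r_a\|\phi_a)-{\rm KL}(r_b\|\phi_b)\le\gamma^2/2.\tag{11}$$

Conditioning each prior on a small ball around a non-zero point of its support gives $G<\infty$ and $t>0$. Hence $f$ is finite and unbounded, and $\underline\gamma<\infty$. As a finite supremum of non-decreasing affine functions, $f$ is convex, non-decreasing and continuous on $[0,\infty)$.

Let $p_0=\phi_a(\{\boldsymbol0\})<1$. We claim that $f(\gamma)>\log p_0$. This is clear if $p_0=0$. Otherwise $\phi_b$ has a finite second moment $S$. Taking $r_b=\phi_b$ and $r_a\propto\phi_ae^{-S\|\boldsymbol a\|^2/2}$ gives $J=\log\int e^{-S\|\boldsymbol a\|^2/2}d\phi_a>\log p_0$.

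Take any maximizing sequence. By (11), $S_aS_b$ and both KL terms are bounded. Suppose that $S_a\to0$ along a subsequence. For $E=\{0<\|\boldsymbol a\|<\epsilon\}$, Markov's inequality and the entropy inequality give

$$r_a(\boldsymbol a\ne\boldsymbol0)\le\frac{S_a}{\epsilon^2}+\frac{{\rm KL}(r_a\|\phi_a)+\log2}{\log(1/\phi_a(E))}.$$

Since $\phi_a(E)\to0$ as $\epsilon\to0$, we get $r_a(\boldsymbol a\neq\boldsymbol0)\to0$. By the Cauchy–Schwarz inequality, $t^2\le S_aS_b\,r_a(\boldsymbol a\ne\boldsymbol0)\to0$. Moreover, $r_a$ converges weakly to the point mass at the origin, so $\liminf{\rm KL}(r_a\|\phi_a)\ge-\log p_0$. Thus $\limsup J\le\log p_0$, contradicting the claim. The same argument applies to $S_b$.

Therefore $S_a$ and $S_b$ are eventually bounded away from zero, and hence also bounded above. A subsequence converges weakly, and its means converge by uniform integrability. Second moments and KL divergences are lower semicontinuous, so the limit is a maximizer. Applying the previous paragraph to a constant sequence shows that every maximizer has $S_a,S_b>0$.

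For any $r_a'$, we have $\|\langle\boldsymbol a\rangle_{r_a'}\|\ge\boldsymbol e_a^\top\langle\boldsymbol a\rangle_{r_a'}$, with equality at the maximizer $r_a$. So $r_a$ also maximizes

$$\big\langle\gamma m_b\boldsymbol e_a^\top\boldsymbol a-\tfrac12S_b\|\boldsymbol a\|^2\big\rangle_{r_a'}-{\rm KL}(r_a'\|\phi_a).$$

The Gibbs variational principle gives (7). If one mean vanishes, (7) makes the other factor symmetric, so its mean vanishes too. Finally, $t=0$ implies $J\le f(0)$, which is impossible for a maximizer when $\gamma>\underline\gamma$. ∎

## B. Proof of Lemma 2

Fix $\gamma>\underline\gamma$ and a maximizer $(r_a,r_b)$, and put $\tau=\gamma t>0$.

**Step 1: Moments.** By (1) and (7), $r_a$ is a mixture over $v$ of the distributions

$$\mathcal N_M(\gamma m_bw_a\boldsymbol e_a,\ w_aI_M),\qquad w_a=\frac v{1+S_bv}<\frac1{S_b}.$$

Let $\bar w_a$ be the mean of $w_a$ under the mixing distribution. Put $\xi=w_a/\bar w_a$, so that $\langle\xi\rangle=1$, and let $\nu_a={\rm Var}(\xi)$. Define $w_b,\bar w_b,\nu_b$ in the same way. Taking means gives $m_a=\gamma m_b\bar w_a$ and $m_b=\gamma m_a\bar w_b$. Hence

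$$\gamma^2\bar w_a\bar w_b=1,\qquad m_a^2/\bar w_a=m_b^2/\bar w_b=\tau.\tag{12}$$

Since $M\bar w_a\le S_a<1/\bar w_b$, we have $\gamma^2>M$, and likewise $\gamma^2>L$. This proves the bound on $\underline\gamma$.

Let $\boldsymbol T_a=(\boldsymbol e_a^\top\boldsymbol a/m_a,\ \|\boldsymbol a\|^2/\bar w_a)^\top$, and let $\Sigma_a$ be its covariance matrix under $r_a$. Given $v$, its mean and covariance are

$$\begin{pmatrix}\xi\\ \zeta\end{pmatrix}\ \text{ with }\ \zeta=M\xi+\tau\xi^2,\qquad\text{and}\qquad\begin{pmatrix}\xi/\tau&2\xi^2\\2\xi^2&2M\xi^2+4\tau\xi^3\end{pmatrix}.$$

With $\mu=\langle\xi^2\rangle=1+\nu_a$, it follows that

$$\Sigma_a=\begin{pmatrix}1/\tau&2\mu\\2\mu&2M\mu+4\tau\langle\xi^3\rangle\end{pmatrix}+{\rm Cov}\begin{pmatrix}\xi\\ \zeta\end{pmatrix}.\tag{13}$$

We draw two consequences from (13). First, $\langle\xi^3\rangle\ge\mu^2$ by the Cauchy–Schwarz inequality. Replacing $\langle\xi^3\rangle$ by $\mu^2$ and dropping the last term leaves a positive definite lower bound on $\Sigma_a$, with determinant $2M\mu/\tau$. Therefore $\Sigma_a\succ0$, and

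$$(\Sigma_a^{-1})_{11}\le\tau+\frac{2\tau^2(1+\nu_a)}M,\qquad(\Sigma_a)_{11}=\frac1\tau+\nu_a.\tag{14}$$

Second, the covariance of $\xi$ and $\zeta$ is $M\nu_a+\tau(\langle\xi^3\rangle-\mu)$. Using this, (13) can be rewritten exactly as

$$\Sigma_a=\widetilde\Sigma_a+{\rm Cov}\begin{pmatrix}\xi\\ \zeta+2\xi\end{pmatrix}\succeq\widetilde\Sigma_a,\qquad\widetilde\Sigma_a=\begin{pmatrix}1/\tau&2\\2&4\tau+2\widetilde M\end{pmatrix},\tag{15}$$

where

$$\widetilde M=M-(M+2)\nu_a+2\tau\nu_a.$$

The third moment has cancelled. The matrix $\widetilde\Sigma_a$ is what a Gaussian factor of dimension $\widetilde M$ would give, although $\widetilde M$ may be negative. The same statements hold for $\Sigma_b$, with $L$ in place of $M$ and $\widetilde L=L-(L+2)\nu_b+2\tau\nu_b$.

**Step 2: Second variation.** Let $\boldsymbol p,\boldsymbol q\in\mathbb R^2$. Because $S_b>0$, the tilted distributions proportional to $r_a\exp(\boldsymbol\lambda^\top\boldsymbol T_a)$ exist for all $\boldsymbol\lambda$ near zero. By the inverse function theorem, for small $\epsilon$ one of them, $r_a^\epsilon$, shifts the mean of $\boldsymbol T_a$ by exactly $\epsilon\boldsymbol p$. It satisfies

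$${\rm KL}(r_a^\epsilon\|r_a)=\tfrac12\epsilon^2\boldsymbol p^\top\Sigma_a^{-1}\boldsymbol p+O(\epsilon^3),$$

and its mean is still parallel to $\boldsymbol e_a$. Define $r_b^\epsilon$ from $\boldsymbol q$ in the same way, and write $\Delta$ for the resulting increments. By (7),

$$\Delta{\rm KL}(r_a\|\phi_a)={\rm KL}(r_a^\epsilon\|r_a)+\gamma m_b\Delta m_a-\tfrac12S_b\Delta S_a,$$

and similarly for $b$. Together with (12), this gives

$$\begin{aligned}\Delta J&=\gamma\,\Delta m_a\Delta m_b-\tfrac12\Delta S_a\Delta S_b-{\rm KL}(r_a^\epsilon\|r_a)-{\rm KL}(r_b^\epsilon\|r_b)\\&=-\tfrac12\epsilon^2Q+O(\epsilon^3),\end{aligned}\tag{16}$$

where

$$Q=\boldsymbol p^\top\Sigma_a^{-1}\boldsymbol p+\boldsymbol q^\top\Sigma_b^{-1}\boldsymbol q-2\tau p_1q_1+p_2q_2/\gamma^2.$$

Since we started from a maximizer, $Q\ge0$ for all $\boldsymbol p$ and $\boldsymbol q$.

**Step 3: The total effective dimension is positive.** Take $\boldsymbol p=(1,0)^\top$ and $\boldsymbol q=\tau\Sigma_b\boldsymbol p$. Then $Q\ge0$ reads $\tau^2(\Sigma_b)_{11}\le(\Sigma_a^{-1})_{11}$. By (14) and symmetry,

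$$\nu_b\le\frac{2(1+\nu_a)}M,\qquad\nu_a\le\frac{2(1+\nu_b)}L.\tag{17}$$

We claim that $\widetilde L+\widetilde M>0$. This is clear if $\nu_a=\nu_b=0$. Otherwise $2\tau(\nu_a+\nu_b)>0$, and it suffices to show that

$$(M+2)\nu_a+(L+2)\nu_b\le L+M.\tag{18}$$

Under (I), we may assume by symmetry that $\nu_a=0$. The left side of (18) is then at most $2(L+2)/M\le L+M$.

Under (II), the two bounds (17) give $\nu_a\le2(M+2)/(LM-4)$ and $\nu_b\le2(L+2)/(LM-4)$. Then (18) follows from the identity

$$(L+M)(LM-4)-2(L+2)^2-2(M+2)^2=(L+M+4)\big((L-2)(M-2)-8\big).$$

**Step 4: A direction with $Q<d^2$, where $d=t(p_1+q_1)$.** By Step 3 and symmetry, we may assume that $\widetilde M>0$. Put

$$k=\frac\tau{\gamma^2+\widetilde M},\qquad\boldsymbol p=\begin{pmatrix}1\\2\gamma^2k\end{pmatrix},\qquad\boldsymbol u=\begin{pmatrix}\tau+2\tau^2/\gamma^2\\-k\end{pmatrix},\qquad\boldsymbol q=\Sigma_b\boldsymbol u.$$

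Since $d^2\ge4t^2p_1q_1=4\tau^2q_1/\gamma^2$,

$$Q-d^2\le\boldsymbol p^\top\Sigma_a^{-1}\boldsymbol p+\boldsymbol q^\top\Sigma_b^{-1}\boldsymbol q-2\boldsymbol q^\top\boldsymbol u=\boldsymbol p^\top\Sigma_a^{-1}\boldsymbol p-\boldsymbol u^\top\Sigma_b\boldsymbol u.$$

We bound both terms by (15). As $\widetilde\Sigma_a\succ0$,

$$\boldsymbol p^\top\Sigma_a^{-1}\boldsymbol p\le\boldsymbol p^\top\widetilde\Sigma_a^{-1}\boldsymbol p=\tau+\frac{(p_2-2\tau)^2}{2\widetilde M}=\tau+2\widetilde Mk^2.$$

Whatever the sign of $\widetilde L$,

$$\begin{aligned}\boldsymbol u^\top\Sigma_b\boldsymbol u&\ge\frac{(u_1+2\tau u_2)^2}\tau+2\widetilde Lu_2^2=\tau\Big(1+\frac{2k\widetilde M}{\gamma^2}\Big)^2+2\widetilde Lk^2\\&\ge\tau+4\widetilde Mk^2+2\widetilde Lk^2,\end{aligned}$$

where the last step uses $\tau/\gamma^2\ge k$. Hence

$$Q-d^2\le-2k^2(\widetilde L+\widetilde M)<0.$$

In particular $d\ne0$, because $Q\ge0$.

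**Step 5: Convexity.** Use $(r_a^\epsilon,r_b^\epsilon)$ as a trial pair at $\gamma+\epsilon d$. Its amplitude is $t+\epsilon d+O(\epsilon^2)$, so (16) gives

$$f(\gamma+\epsilon d)\ge f(\gamma)+\epsilon dt+\epsilon^2(d^2-Q/2)+O(\epsilon^3).$$

For $g(\gamma)=f(\gamma)-\gamma^2/2$ and all small $\epsilon\neq0$, it follows that

$$g(\gamma+\epsilon d)+g(\gamma-\epsilon d)-2g(\gamma)\ge\epsilon^2(d^2-Q)+O(\epsilon^3)>0.$$

Thus $g$ minus an affine function has no local maximum in $(\underline\gamma,\infty)$. Being continuous, $g$ must lie strictly below each of its chords on $[\underline\gamma,\infty)$. ∎

## C. Proof of Lemma 3

We use Birkhoff's theorem and the Hardy–Littlewood–Pólya theorem on majorization (Marshall et al., 2011). We also use two facts about a matrix $U$ with singular values $\widehat\gamma_1\ge\widehat\gamma_2\ge\cdots$:

- The nuclear-norm distance from $U$ to any matrix of rank at most $n$ is at least $\sum_{l>n}\widehat\gamma_l$ (Mirsky, 1960).
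- $\|Y-U\|_{\rm Fro}^2\ge\sum_l(\gamma_l-\widehat\gamma_l)^2$, with equality only if $Y$ and $U$ have a simultaneous ordered SVD (von Neumann's inequality; see Lewis, 1995).

**Step 1: A concave penalty.** Let $g_h(\gamma)=f_h(\gamma)-\gamma^2/2$. For $x\ge0$, define

$$\rho_h(x)=\max_{\gamma\ge\underline\gamma_h}\{\gamma x-f_h(\gamma)\}-\tfrac12x^2=-\min_{\gamma\ge\underline\gamma_h}\big\{\tfrac12(\gamma-x)^2+g_h(\gamma)\big\}.$$

The minimum is attained at a unique point $\Gamma_h(x)$. The minimized function is jointly convex in $(\gamma,x)$, so $\rho_h$ is concave. For $x\ge\underline\gamma_h$ we have $\rho_h(x)\ge-g_h(x)\ge0$, so the concave function $\rho_h$ is non-decreasing. If $g_h$ is strictly convex, the joint convexity is strict, and $\rho_h$ is strictly concave and strictly increasing.

By (6), $G_h-t_h^2/2\ge\rho_h(t_h)$. Since $f_h$ is constant on $[0,\underline\gamma_h]$, we also have, for all $\gamma,x\ge0$,

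$$\tfrac12(\gamma-x)^2+\rho_h(x)\ge\tfrac12\gamma^2-f_h(\gamma).\tag{19}$$

For $x>0$, equality holds only if $\gamma=\Gamma_h(x)$.

**Step 2: Majorization.** Take any $r$ of the form (2). Write $U=\sum_ht_h\boldsymbol e_{b_h}\boldsymbol e_{a_h}^\top$, and let $\widehat\gamma_1\ge\dots\ge\widehat\gamma_H$ be its leading singular values. The remaining ones are zero.

Removing the $H-n$ largest terms from $U$ leaves a matrix whose nuclear norm is at most the sum of the $n$ smallest $t_h$. By the first fact above, this sum is at least the sum of the $n$ smallest of $\widehat\gamma_1,\dots,\widehat\gamma_H$.

Choose $c\ge0$ such that the numbers $t_h'=\min(t_h,c)$ sum to $\sum_l\widehat\gamma_l$. The same inequalities hold for $t'$. Indeed, its partial sums agree with those of $t$ until the truncation starts. From there on they are affine in $n$, whereas the partial sums of $\widehat\gamma$ are convex in $n$, and the two agree at $n=H$. Hence $t'$ is majorized by $\widehat\gamma$, and there is a doubly stochastic $D$ with

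$$t_h\ge\sum_lD_{hl}\widehat\gamma_l\quad\text{for all }h.\tag{20}$$

**Step 3: Lower bound.** For any doubly stochastic $D$ satisfying (20), Eq.(5) and Step 1 give

$$\begin{aligned}F&\ge\tfrac12\|Y-U\|_{\rm Fro}^2+\sum_h\rho_h(t_h)\\&\ge\tfrac12\sum_{l>H}\gamma_l^2+\sum_{h,l\le H}D_{hl}\big[\tfrac12(\gamma_l-\widehat\gamma_l)^2+\rho_h(\widehat\gamma_l)\big]\\&\ge\tfrac12\|Y\|_{\rm Fro}^2-\sum_{h,l\le H}D_{hl}f_h(\gamma_l)\ \ge\ F^{\rm SVD}.\end{aligned}\tag{21}$$

The second inequality uses von Neumann's inequality and the monotonicity and concavity of $\rho_h$. The third uses (19), and the fourth uses Birkhoff's theorem. This proves the first assertion.

**Step 4: Equality.** Suppose that each $g_h$ is strictly convex and that $r$ is a global minimizer. Then (21) holds with equality throughout. Strict monotonicity and strict concavity force $t_h=\widehat\gamma_l$ whenever $D_{hl}>0$. Hence $t_h=\widehat\gamma_{\ell(h)}$ for some permutation $\ell$.

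Let $W$ be obtained from $U$ by replacing its positive singular values by one. Then

$$\sum_ht_h={\rm tr}(W^\top U)=\sum_ht_h\,\boldsymbol e_{b_h}^\top W\boldsymbol e_{a_h}.$$

As $W$ is a contraction, $W\boldsymbol e_{a_h}=\boldsymbol e_{b_h}$ and $W^\top\boldsymbol e_{b_h}=\boldsymbol e_{a_h}$ whenever $t_h>0$. For two such indices, $\boldsymbol e_{b_h}^\top\boldsymbol e_{b_{h'}}=\boldsymbol e_{a_h}^\top\boldsymbol e_{a_{h'}}$. Therefore

$$\sum_ht_h^2=\|U\|_{\rm Fro}^2=\sum_{h,h'}t_ht_{h'}(\boldsymbol e_{a_h}^\top\boldsymbol e_{a_{h'}})^2.$$

All off-diagonal terms must vanish, so the terms with $t_h>0$ form an SVD of $U$.

Every permutation with $t_h=\widehat\gamma_{\ell(h)}$ can serve as $D$ in (21). Equality in (19) then shows that $\gamma_l=\Gamma_h(t_h)$ whenever $\widehat\gamma_l=t_h>0$. In particular, equal positive singular values of $U$ correspond to equal singular values of $Y$.

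By the equality case of von Neumann's inequality, $Y$ and $U$ have a simultaneous ordered SVD. Within each block of equal positive $\widehat\gamma_l$, we may rotate the left and right vectors together without changing either matrix. This yields an SVD of $Y$ whose $\ell(h)$-th pair of vectors is $(\boldsymbol e_{b_h},\boldsymbol e_{a_h})$ whenever $t_h>0$. Now (5) becomes

$$F=\tfrac12\|Y\|_{\rm Fro}^2-\sum_h(\gamma_{\ell(h)}t_h-G_h).$$

Comparison with (8) shows that $\ell$ is a maximizing permutation and that each pair $(r_{a_h},r_{b_h})$ is a maximizer in (6). ∎

## D. Proof of Theorem 3

Write $f_\pi$ for the function (6) with $\pi_a=\delta_1$ and $\pi_b=\pi$, and write $f_v$ when $\pi=\delta_v$. By Lemma 2 and monotonicity, each such function satisfies

$$f(\gamma)\ge f(\gamma')+\tfrac12(\gamma-\gamma')^2\tag{22}$$

whenever $\gamma\ge\gamma'$ and $\gamma'$ is at least its threshold. By Proposition 3, $f_v(\underline\gamma^{\rm EVB})\le0$ for all $v>0$, with equality at $v^*$.

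*Lower bound.* The integral in (10) is at most the supremum of its integrand over $v>0$. Hence $f_\pi\le\sup_vf_v$, and $f_\pi(\underline\gamma^{\rm EVB})\le0$. Taking $z=0$ and $s=M$ in (10) gives

$$f_\pi(0)\ge\log\pi\big([0,\tfrac1{LM}]\big)-\tfrac12.$$

If $\underline\gamma_h<\underline\gamma^{\rm EVB}$, then (22) gives $\frac12(\underline\gamma^{\rm EVB}-\underline\gamma_h)^2\le-f_\pi(0)$, and the bound follows.

*Upper bound.* On $I=[v^*,(1+1/L)v^*]$, the integrand in (10) is at least $e^{-1/2}$ times its value at $v^*$. Hence $f_\pi\ge f_{v^*}+\log\pi(I)-\frac12$. By Lemma 1, $f_{v^*}(0)<0$, so $\underline\gamma^{\rm EVB}$ exceeds the threshold of $f_{v^*}$. If $\underline\gamma_h>\underline\gamma^{\rm EVB}$, applying (22) to $f_{v^*}$ gives

$$0\ge f_\pi(0)=f_\pi(\underline\gamma_h)\ge\tfrac12(\underline\gamma_h-\underline\gamma^{\rm EVB})^2+\log\pi(I)-\tfrac12.\qquad∎$$

## E. Proof of Theorem 4

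Let $Y$ have the single non-zero singular value $\gamma=\sqrt{2L}$. Let the hyperprior be $\frac12(\delta_{v-\epsilon}+\delta_{v+\epsilon})$, with $v$ and $\epsilon$ chosen below. By Theorem 2, a column-wise minimizer has $\langle A\rangle=m\,\boldsymbol\omega_{a_1}(1,0)$ and $\langle A^\top A\rangle={\rm diag}(s_1,s_0)$. Here $(m,s_1)$ and $s_0$ solve the one-component problem at $\gamma$ and at $0$, respectively. Put $\varDelta=s_1-s_0$.

Multiplying $A$ on the right by a rotation does not change its KL term. For any unit vector $\boldsymbol o\in\mathbb R^2$, we can thus arrange that $\langle A\rangle=m\,\boldsymbol\omega_{a_1}\boldsymbol o^\top$ and $\langle A^\top A\rangle=s_0I_2+\varDelta\,\boldsymbol o\boldsymbol o^\top$. We then optimize $r_B$ without constraint. Gaussian integration and the Sherman–Morrison formula give

$$F={\rm const}-\log\Big\langle\prod_{h=1}^2(1+s_0v_h)^{-L/2}\,\chi(o_1^2k_1+o_2^2k_2)\Big\rangle,\tag{23}$$

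where $v_1,v_2$ are independent draws from the hyperprior, $k_h=v_h/(1+s_0v_h)$, and

$$\chi(k)=(1+\varDelta k)^{-L/2}\exp\frac{\gamma^2m^2k}{2(1+\varDelta k)}.$$

The choice $\boldsymbol o=(1,0)^\top$ gives the column-wise minimum. Suppose that $\chi$ is strictly concave between the two possible values of $k_h$. Since $v_1$ and $v_2$ are exchangeable, the choice $\boldsymbol o=(1,1)^\top/\sqrt2$ then gives a strictly smaller value of (23). It remains to arrange this concavity.

For $\varDelta>0$, differentiation gives

$$\frac{\chi''(k)}{\chi(k)}=\frac{\varDelta^2\big((R-L)^2+2L-4R\big)}{4(1+\varDelta k)^2},\qquad R=\frac{\gamma^2m^2}{\varDelta(1+\varDelta k)}.$$

This is negative when $L<R<L+1$.

First let $\epsilon=0$. By Proposition 1, the threshold tends to $\sqrt L$ as $v\to\infty$. So for large $v$, every maximizer at $\gamma$ has $z=\gamma^2m^2/s_1>0$. With $\theta_i=s_iv/(1+s_iv)$, stationarity in (9) and (10) gives

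$$s_0=M-L\theta_0,\qquad s_1=M-L\theta_1+z\theta_1(1-\theta_1),\qquad\gamma^2=z+M/\theta_1.$$

The first two equations imply $\varDelta>0$. Subtracting them shows that, at $k=v/(1+s_0v)$,

$$R=L+\frac{(1+s_0v)(1+s_1v)}v.$$

The first equation and $s_0>0$ give $1+s_0v<L/(L-M)$. The other two give $s_1=\theta_1\big(M-L+\gamma^2(1-\theta_1)\big)$, and hence $1+s_1v<\gamma^2/(L-M)$. We can therefore fix $v$ so large that $L<R<L+1$ for all maximizers.

Now let $\epsilon\to0$. As a function of $(m,s)$, the one-component objective is the negative of a Gaussian KL divergence plus a term that is at most $\gamma^2/2$ and converges locally uniformly. The KL divergence has compact sublevel sets in $\{m\ge0,\ s>m^2\}$. The maximizers therefore stay in a compact set and accumulate only at maximizers for $\epsilon=0$. For small $\epsilon>0$, we thus have $\chi''<0$ on the required interval. ∎

## F. Proof of Theorem 5

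Sufficiency is Lemma 3. For necessity, suppose that $f(\gamma)-\gamma^2/2$ is not convex on $[\underline\gamma,\infty)$. This function is continuous, and locally Lipschitz in the interior, so its derivative cannot be non-decreasing on the set where it exists. Hence there are points of differentiability $\gamma_1>\gamma_2>\underline\gamma$ such that the amplitudes $t_i=f'(\gamma_i)$ satisfy

$$\gamma_1-t_1>\gamma_2-t_2,\qquad t_1\ge t_2>0.$$

Let $Y$ be diagonal with entries $\gamma_1,\gamma_2,0,\dots,0$, and start from the SVD construction.

For unit vectors $\boldsymbol e_1,\boldsymbol e_2\in\mathbb R^2$ at an angle $\alpha$, the matrix $t_1\boldsymbol e_1\boldsymbol e_1^\top+t_2\boldsymbol e_2\boldsymbol e_2^\top$ has trace $t_1+t_2$ and determinant $t_1t_2\sin^2\alpha$. For small $\epsilon>0$, we can therefore choose the vectors so that this matrix equals ${\rm diag}(t_1+\epsilon,t_2-\epsilon)$.

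Rotate the factors of the first two components so that their means point in these directions. No $G_h$ or $t_h$ changes. By (5), the free energy changes by

$$-\epsilon\big((\gamma_1-t_1)-(\gamma_2-t_2)\big)+\epsilon^2,$$

which is negative for small $\epsilon$. ∎
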